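\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Decay threshold for the Burgers--Huxley equation with memory]{The Decay Threshold in Local Boundary Stabilization of the Generalized Burgers--Huxley Equation with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

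\begin{document}

\begin{abstract}
We consider the generalized Burgers--Huxley equation with diffusion coefficient $\eta$ and memory kernel $e^{-\delta t}$ in two and three dimensions. We show that a steady state of any size can be stabilized at every rate $\omega<\delta+1/\eta$, provided that the initial state and the initial memory are close to equilibrium. The control is a finite-dimensional Dirichlet feedback supported in an arbitrarily small part of the boundary. No independence of normal derivatives is assumed, and for data that are also small in $L^\infty$ the exponent of the nonlinearity is arbitrary. The threshold is optimal: for generic data, no control produces a bounded solution that decays at a rate above $\delta+1/\eta$. When the memory starts from zero, we reach the same rates for small steady states and, with one switch of the feedback, for the steady states in any given ball of $H^2$ if $\delta$ is large. Some such restriction is necessary. We construct a smooth steady state to which no control can return the solution that starts at that state with zero memory.
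\end{abstract}

\maketitle

\noindent\textbf{MSC Classification (2020).} 93D15 $\cdot$ 93D23 $\cdot$ 93C20 $\cdot$ 35R09

\section{Introduction}

\subsection{Model problem}
Throughout, $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded connected open set whose boundary $\Gamma$ is smooth. We fix nonempty relatively open sets $\Gamma_0\subset\Gamma_1\subset\Gamma$ and put $\Gamma_2=\Gamma\setminus\Gamma_1$. Given $\eta,\delta,a,\beta>0$, $\gamma\in\R$ and an integer $\kappa\ge1$, write
\[
\partial=\sum_{i=1}^d\frac{\partial}{\partial x_i},\qquad g(y)=\beta y(y^\kappa-1)(y^\kappa-\gamma),\qquad N(y)=ay^\kappa\partial y+g(y).
\]
For $f_s\in L^2(\Omega)$, let $y_\infty$ solve the stationary problem
\begin{equation}\label{steady}
-\Big(\eta+\frac1\delta\Big)\Delta y_\infty+N(y_\infty)=f_s\ \text{ in }\Omega,\qquad \frac{\partial y_\infty}{\partial n}=0\ \text{ on }\Gamma_2 .
\end{equation}
We look for a control $u$, supported in $\Gamma_0$, that drives to $y_\infty$ the solution of the generalized Burgers--Huxley equation with memory
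\begin{equation}\label{model}
\left\{
\begin{aligned}
&y_t-\eta\Delta y-\Delta h+N(y)=f_s\quad\text{in }\Omega\times(0,\infty),\\
&h(t)=e^{-\delta t}h_0+\int_0^te^{-\delta(t-s)}y(s)\,ds,\\
&y=y_\infty+u\ \text{ on }\Gamma_1,\qquad \frac{\partial(\eta y+h)}{\partial n}=0\ \text{ on }\Gamma_2,\qquad y(0)=y_0 .
\end{aligned}\right.
\end{equation}
The \emph{initial memory} $h_0$ records the past of the system. The problem studied by Bag, Akram and Mohan \cite{BAM} is the case in which $h_0=0$, $\Gamma_0=\Gamma_1$, and $y_\infty=0$ on $\Gamma_1$.

The equilibrium of \eqref{model} is the pair $(y,h)=(y_\infty,y_\infty/\delta)$. If $h_0=0$ and $\Delta y_\infty\neq0$, the system therefore starts away from equilibrium even when $y_0=y_\infty$. We determine how fast the equilibrium can be approached, and we examine when it can be approached from zero memory. The relevant rate is
\[
\omega_*:=\delta+\frac1\eta .
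\]

\subsection{State of the art}
Boundary stabilization of parabolic equations through their unstable modes goes back to Triggiani \cite{Tr}. Badra and Takahashi \cite{BT} give a general form of this method, based on Fattorini's unique continuation criterion. Da Prato and Lunardi \cite{DL} obtained a Hautus-type test for linear integro-differential equations. Barbu \cite{Bar} introduced explicit feedback laws that require the normal derivatives of the unstable eigenfunctions to be linearly independent. Munteanu adapted them to semilinear heat equations with memory \cite{Mu15}, and removed the independence hypothesis for equations without memory \cite{Mu17}.

The number $-\omega_*$ is known as the accumulation point of the spectrum of the heat equation with exponential memory. For linear equations with constant coefficients and interior control, Sistla, Akram, Mitra and Natarajan \cite{SAMN} and Sistla and Natarajan \cite{SN} identify $\omega_*$ as the limit for bounded linear feedback. The explicit spectrum also underlies the interior stabilization of the Burgers equation with memory \cite{AM} and of the Burgers--Huxley equation with memory \cite{ABM}. Singh and Kundu \cite{SK} study the one-dimensional Burgers equation with memory around constant states, with Neumann feedback at both endpoints.

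The result closest to ours is \cite[Theorem 5.1]{BAM}. Its hypotheses are the independence condition of \cite{Bar}, called (A1) there, the bound $\kappa\le2$ if $d=3$, and the smallness of $\|y_\infty\|_{H^2}$ and $\|y_0-y_\infty\|_{H^1}$. It gives the rates $\omega<\min\{\delta,\omega_0\}$, where $\omega_0$ depends on $\eta,\beta,\gamma$, on the eigenvalues of the Laplacian and on a design parameter.

\subsection{Contribution and methodology}
We measure $y-y_\infty$ in $H^1\cap L^\infty$. For the exponents $\kappa$ admitted in \cite{BAM}, the norm of $H^1$ is enough. In the positive results, $y_0-y_\infty$ vanishes on $\Gamma_1$, or more generally agrees there with a combination of the control profiles.
\begin{enumerate}
\item Every steady state is stabilized at every rate $\omega<\omega_*$ by a finite-dimensional feedback on $\Gamma_0$, if $(y_0,h_0)$ is close to equilibrium (Theorem \ref{main}). We need neither (A1) nor smallness of $y_\infty$.
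\item In the setting of \cite{BAM}, with $h_0=0$ and $y_\infty$ small, the bound $\min\{\delta,\omega_0\}$ improves to $\omega_*$. The feedback has the same form as there (Corollary \ref{small}).
\item For $h_0=0$, the steady states in any given ball of $H^2$ are locally stabilized at every rate below $\omega_*$ once $\delta$ is large. The feedback is switched once (Theorem \ref{short}).
\item For generic data, no control of any kind gives a bounded solution of the nonlinear equation that converges at a rate above $\omega_*$ (Theorem \ref{sharp}).
\item For $h_0=0$, the smallness of $y_\infty$ cannot simply be dropped. For $d=3$, $\kappa=2$, $0<\gamma<1$ and suitable $\eta,\delta,\Gamma_1,f_s$, no control leads from $y_0=y_\infty$ back to $y_\infty$ (Theorem \ref{counter}).
\end{enumerate}

We keep the memory as a state variable and use the combination $\eta y+h$, as in \cite{AM,ABM,SN}. The term $\delta^{-1}e^{-\delta t}\Delta y_\infty$, which is a source in \cite{BAM} and limits the rate to $\delta$, then becomes part of the initial state. We work with the full linearization at $y_\infty$ and replace explicit eigenvalues by a Fredholm argument. The feedback is built by the method of \cite{Tr,BT}, and the boundary value is added to the state as in \cite{Bad}.

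Result (4) comes from a local identity that turns fast decay into smoothness of the initial datum. Related regularity effects are known to obstruct null controllability of linear heat equations with memory \cite{GI,HP,WZZ}. Result (5) uses the classical facts that superlinear absorption screens a control \cite{FZ} and makes small sets removable \cite{BV}.

\subsection{Organization of paper}
Section \ref{s2} sets up the spaces and the feedback laws. Section \ref{s3} contains the estimates for the linear closed loop, and Section \ref{s4} constructs the feedback. Results (1)--(3) are proved in Section \ref{s5}, and results (4) and (5) in Section \ref{s6}.

\section{Notations and Preliminaries}\label{s2}

The norm and inner product of $L^2=L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. In spectral arguments the spaces are complexified and $(\cdot,\cdot)$ is extended bilinearly. An intersection of spaces carries the sum of the norms. We write $f\in L^p_\omega(E)$ if $e^{\omega t}\|f(t)\|_E$ belongs to $L^p(0,\infty)$. For functions with values in $L^\infty$, measurability is understood in $L^2$. Set
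\[
V=\{\phi\in H^1:\phi=0\text{ on }\Gamma_1\},\qquad V_\infty=V\cap L^\infty,\qquad Y=W^{1,3}\cap L^\infty .
\]
The inner product of $V$ is $(\nabla\cdot,\nabla\cdot)$, and $H^2$ embeds compactly in $Y$. The space $X$ of initial perturbations is either of the following:
\begin{itemize}
\item[(I)] $X=H^1$, provided that $d=2$ or $\kappa\le2$;
\item[(II)] $X=H^1\cap L^\infty$, with no restriction on $\kappa$.
\end{itemize}
In both cases $X\subset L^{2\kappa+2}$.

Let $A$ be the positive self-adjoint operator in $L^2$ associated with the inner product of $V$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\varphi_j$. We do not assume that $D(A)\subset H^2$, so $\overline{\Gamma_1}$ may meet $\Gamma_2$. The projection $R:H^1\to V$ is defined by
\[
(\nabla Rf,\nabla\phi)=(\nabla f,\nabla\phi)\qquad\text{for all }\phi\in V.
\]

\begin{Lemma}\label{heat}
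\begin{itemize}
\item[(a)] The operators $e^{-tA}$ are contractions of $L^\infty$, and $\|e^{-tA}f\|_{L^\infty}\le Ct^{-3/4}\|f\|$.
\item[(b)] For $v\in D(A)$ we have $\|v\|_{L^\infty}\le C\|Av\|$. In case (I), also $\|v\|_{L^\infty}^\kappa\le C\|\nabla v\|^{\kappa-1}\|Av\|$.
\item[(c)] For $f\in H^1\cap L^\infty$ we have $\|f-Rf\|_{L^\infty}\le\|f\|_{L^\infty}$.
\end{itemize}
\end{Lemma}

\begin{proof}
By the Beurling--Deny criteria, $e^{-tA}$ is a symmetric Markov semigroup. For such a semigroup and $\mu>2$, the embedding $V\subset L^{2\mu/(\mu-2)}$ implies $\|e^{-tA}f\|_{L^\infty}\le Ct^{-\mu/4}\|f\|$ for all $t>0$ \cite[Theorem 2.4.2]{Da}. The choice $\mu=3$ gives (a). For such an exponent $\mu\in(2,3]$, the formula $v=\int_0^\infty Ae^{-tA}v\,dt$ yields
\[
\|v\|_{L^\infty}\le C\int_0^\infty t^{-\mu/4}\min\{\|Av\|,t^{-1/2}\|\nabla v\|\}\,dt\le C\|\nabla v\|^{2-\mu/2}\|Av\|^{\mu/2-1}.
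\]
Taking $\mu=3$ gives the first inequality in (b), which is also the second one for $\kappa=1$. For $\kappa\ge2$ take $\mu=2+2/\kappa$. For (c), test the definition of $R$ with $(\pm(f-Rf)-\|f\|_{L^\infty})_+\in V$.
\end{proof}

For $u\in C_c^\infty(\Gamma_0)$, choose $\tilde u\in C^\infty(\overline\Omega)$ with trace $u$ and put $\Psi u=\tilde u-R\tilde u$. Then $\Psi u\in H^1\cap L^\infty$, and $(\nabla\Psi u,\nabla\phi)=0$ for $\phi\in V$. Every $w\in H^1$ with $w|_{\Gamma_1}=u$ satisfies $w=Rw+\Psi u$.

\begin{Definition}
A \emph{steady state} is a function $y_\infty\in Y$ such that
\[
(\eta+1/\delta)(\nabla y_\infty,\nabla\phi)+(N(y_\infty),\phi)=(f_s,\phi)\qquad\text{for all }\phi\in V.
\]
Given $y_0,h_0\in H^1$, a \emph{solution} of \eqref{model} is a function $y\in C([0,\infty);H^1)$ with $y(0)=y_0$ and $y_t,N(y)\in L^2_\loc([0,\infty);L^2)$ such that, for a.e.\ $t$,
\[
(y_t,\phi)+(\nabla(\eta y+h),\nabla\phi)+(N(y),\phi)=(f_s,\phi)\qquad\text{for all }\phi\in V.
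\]
Its control is $u=(y-y_\infty)|_{\Gamma_1}$.
\end{Definition}

Every $H^2$ solution of \eqref{steady} is a steady state. Every steady state lies in $H^2_\loc(\Omega)$ and satisfies $Ry_\infty\in D(A)$, with $ARy_\infty=-\Delta y_\infty$. We use the variables
\begin{equation}\label{vars}
w=y-y_\infty,\qquad \zeta=R(h-y_\infty/\delta),\qquad v=Rw+\zeta/\eta ,
\end{equation}
and denote the initial values of $w,\zeta$ by $w_0,\zeta_0$. Since $\zeta_t=Rw-\delta\zeta$, system \eqref{model} is equivalent to
\begin{equation}\label{system}
w_t+\eta Av+N(y_\infty+w)-N(y_\infty)=0,\qquad \zeta_t=v-\omega_*\zeta .
\end{equation}
For zero memory, Lemma \ref{heat} gives
\begin{equation}\label{zero}
h_0=0\quad\Longrightarrow\quad A\zeta_0=\delta^{-1}\Delta y_\infty,\qquad \|\zeta_0\|_{V_\infty}\le C\delta^{-1}\|\Delta y_\infty\| .
\end{equation}

A \emph{feedback} is a map of the form
\begin{equation}\label{feedback}
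K(w,\zeta)=\sum_{j=1}^m\big[(w,\phi_j)+(\nabla\zeta,\nabla\chi_j)\big]\Phi_j,\qquad \phi_j,\chi_j\in V,\quad \Phi_j\in C_c^\infty(\Gamma_0).
\end{equation}
It is \emph{memoryless} if all $\chi_j$ vanish, and we then write $Kw$. Let $G\subset C_c^\infty(\Gamma_0)$ be a finite-dimensional space containing the $\Phi_j$. The data are \emph{admissible} if
\[
w_0\in X,\qquad u_0:=w_0|_{\Gamma_1}\in G,\qquad \zeta_0\in V_\infty .
\]
The loop is closed by
\begin{equation}\label{loop}
w(t)|_{\Gamma_1}=u(t)=K(w(t),\zeta(t))+e^{-(\omega+1)t}\big(u_0-K(w_0,\zeta_0)\big).
\end{equation}
If $u_0=K(w_0,\zeta_0)$, this is the static law $u=K(w,\zeta)$. A static law needs this compatibility condition whenever solutions are continuous in $H^1$, as they are in \cite{BAM}. The last term in \eqref{loop} lets us treat all admissible data, and in particular every $w_0\in X\cap V$.

\section{Well-posedness and Regularity}\label{s3}

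Fix $\bar y\in Y$ and $0<\omega<\omega_*$. The derivative of $N$ at $\bar y$ is
\[
Lw=N'(\bar y)w=\partial(a\bar y^\kappa w)+g'(\bar y)w .
\]
Since $H^1\subset L^6$, the map $\bar y\mapsto N'(\bar y)$ takes $Y$ into $\mathcal L(H^1,L^2)$ and is Lipschitz on bounded sets. We study the linear system
\begin{equation}\label{linear}
w_t+\eta Av+Lw=f,\qquad \zeta_t=v-\omega_*\zeta,\qquad v=Rw+\zeta/\eta,
\end{equation}
with the boundary condition \eqref{loop}. Put
\[
\W=L^\infty_\omega(X)\cap L^2_\omega(H^1\cap L^\infty)\cap L^{2\kappa}_\omega(L^\infty),\qquad
\F=\begin{cases}L^2_\omega(L^2)&\text{in case (I)},\\ L^2_\omega(L^2)\cap L^\infty_\omega(L^2)&\text{in case (II)}.\end{cases}
\]

We take $U=(v,\zeta,u)$ as the unknown, so that $w=v-\zeta/\eta+\Psi u$. Let $\mathcal H=L^2\times V\times G$ and $\mathcal V=V\times V\times G$, and define
\begin{align*}
QU&=K(-\eta Av-Lw,\,v-\omega_*\zeta)-(\omega+1)\big(u-K(w,\zeta)\big),\\
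PU&=-Lw+\eta^{-1}(v-\omega_*\zeta)-\Psi QU .
\end{align*}
Here $(Av,\phi_j)$ is read as $(\nabla v,\nabla\phi_j)$, so $Q:\mathcal V\to G$ and $P:\mathcal V\to L^2$ are bounded. Condition \eqref{loop} says that $u-K(w,\zeta)$ solves the equation $x'=-(\omega+1)x$. Hence \eqref{linear}, \eqref{loop} is equivalent to
\begin{equation}\label{abstract}
U_t=\Ab U+\big(f-\Psi K(f,0),\,0,\,K(f,0)\big),\qquad \Ab U=(-\eta Av+PU,\ v-\omega_*\zeta,\ QU),
\end{equation}
where $D(\Ab)=D(A)\times V\times G$.

\begin{Lemma}\label{spectrum}
The operator $\Ab$ generates an analytic semigroup on $\mathcal H$. Its spectrum in $\{\Re\lambda\ge-\omega\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity.
\end{Lemma}

\begin{proof}
The operator $\Ab$ differs from $\operatorname{diag}(-\eta A,0,0)$ by an element of $\mathcal L(\mathcal V,\mathcal H)$. This perturbation has relative bound zero, which gives the first assertion. For $\lambda\ne-\omega_*$, the triangular operator
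\[
U\longmapsto\big(\eta Av-P(0,\zeta,0),\ (\lambda+\omega_*)\zeta,\ u\big)
\]
is an isomorphism from $D(\Ab)$ onto $\mathcal H$. It differs from $\lambda-\Ab$ by a compact operator, because $D(A)$ embeds compactly in $V$ and $\dim G<\infty$. Thus $\lambda-\Ab$ is Fredholm of index zero on the connected set $\mathbb C\setminus\{-\omega_*\}$, and it is invertible for large real $\lambda$. By the analytic Fredholm theorem, the spectrum in this set consists of isolated eigenvalues of finite algebraic multiplicity. Its part in $\{\Re\lambda\ge-\omega\}$ is compact by sectoriality, and hence finite.
\end{proof}

\begin{Definition}
The feedback $K$ is \emph{$\omega$-stabilizing at $\bar y$} if, whenever $\Re\lambda\ge-\omega$, the problem
\begin{equation}\label{eigen}
\lambda w+\eta Av+Lw=0,\quad (\lambda+\omega_*)\zeta=v,\quad v=Rw+\zeta/\eta\in D(A),\quad w|_{\Gamma_1}=K(w,\zeta)
\end{equation}
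has only the zero solution $(w,\zeta)\in H^1\times V$.
\end{Definition}

\begin{Theorem}\label{regularity}
Let $K$ be $\omega$-stabilizing at $\bar y$. For admissible data and $f\in\F$, problem \eqref{linear}, \eqref{loop} has a unique solution. It satisfies $w\in C([0,\infty);H^1)$ and
\begin{equation}\label{linest}
\|w\|_\W+\|\zeta\|_{L^\infty_\omega(V_\infty)}+\|w_t\|_{L^2_\omega(L^2)}+\|Av\|_{L^2_\omega(L^2)}\le C_0\big(\|w_0\|_X+\|\zeta_0\|_{V_\infty}+\|f\|_\F\big).
\end{equation}
\end{Theorem}

\begin{proof}
If $\Ab U=\lambda U$ with $\Re\lambda\ge-\omega$, then $(\lambda+\omega+1)(u-K(w,\zeta))=0$. So $(w,\zeta)$ solves \eqref{eigen}, and $U=0$. By Lemma \ref{spectrum}, $\Ab+\omega$ generates an exponentially stable analytic semigroup.

For such a generator on a Hilbert space, $U\mapsto(U_t-\Ab U,U(0))$ is an isomorphism from $\{U\in L^2_\omega(D(\Ab)):U_t\in L^2_\omega(\mathcal H)\}$ onto $L^2_\omega(\mathcal H)\times[D(\Ab),\mathcal H]_{1/2}$. Moreover, $e^{\omega t}U$ is bounded and continuous with values in the interpolation space; see \cite[Part II, Chapter 1]{BDDM}. Here that space is $\mathcal V$, and $U(0)=(w_0-\Psi u_0+\zeta_0/\eta,\zeta_0,u_0)$ belongs to it. We obtain a unique solution with
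\[
U\in L^2_\omega(D(\Ab))\cap L^\infty_\omega(\mathcal V),\qquad U_t\in L^2_\omega(\mathcal H).
\]
These norms, and all those below, are bounded by a multiple of the right-hand side of \eqref{linest}. It remains to prove the $L^\infty$ bounds.

Lemma \ref{heat}(b) gives $v\in L^2_\omega(L^\infty)$, and in case (I) also $v\in L^{2\kappa}_\omega(L^\infty)$. In case (II), \eqref{abstract} shows that $\tilde f:=v_t+(\eta A+\omega+1)v$ belongs to $L^\infty_\omega(L^2)$. By Lemma \ref{heat}(a),
\[
e^{\omega t}\|v(t)\|_{L^\infty}\le\|v(0)\|_{L^\infty}+C\|\tilde f\|_{L^\infty_\omega(L^2)}\int_0^ts^{-3/4}e^{-s}\,ds .
\]
Thus in case (II) we have $v\in L^p_\omega(L^\infty)$ for $2\le p\le\infty$. In both cases
\begin{equation}\label{zeta}
\zeta(t)=e^{-\omega_*t}\zeta_0+\int_0^te^{-\omega_*(t-s)}v(s)\,ds .
\end{equation}
Since $\omega<\omega_*$, Young's inequality gives $\zeta\in L^p_\omega(L^\infty)$ for $2\le p\le\infty$. Finally, $\Psi u\in L^p_\omega(H^1\cap L^\infty)$ for the same $p$. The formula $w=v-\zeta/\eta+\Psi u$ now gives \eqref{linest}.
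\end{proof}

\begin{Remark}\label{instant}
We also need the \emph{instantaneous system} $w_t+\eta ARw+Lw=f$, closed by \eqref{loop} with a memoryless $K$. For this system we call $K$ $\omega$-stabilizing if
\begin{equation}\label{eigen0}
\lambda w+\eta ARw+Lw=0,\qquad Rw\in D(A),\qquad w|_{\Gamma_1}=Kw
\end{equation}
has only the zero solution for $\Re\lambda\ge-\omega$. The two proofs above apply with $v=Rw$, once $\zeta$, its equation and the term $v-\omega_*\zeta$ are deleted. The generator then has compact resolvent, so every $\omega>0$ is allowed. The constant $C_0$ does not depend on $\delta$, which no longer appears.
\end{Remark}

\section{Stabilization of Linearized System}\label{s4}

\begin{Theorem}\label{design}
Let $\bar y\in Y$.
\begin{itemize}
\item[(a)] For $0<\omega<\omega_*$ there is a feedback that is $\omega$-stabilizing at $\bar y$.
\item[(b)] For every $\omega>0$ there is a memoryless feedback that is $\omega$-stabilizing for the instantaneous system.
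\item[(c)] If $\bar y=0$, the feedback in (a) can be taken of the form
\begin{equation}\label{modal}
Kw=\sum_{j=1}^m(w,\varphi_j)\Phi_j,\qquad\Phi_j\in C_c^\infty(\Gamma_0).
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
(a) \emph{Reduction to finite dimensions.} On $H=L^2\times V$ consider the uncontrolled generator
\[
\Ac(w,\zeta)=\big(-A(\eta w+\zeta)-Lw,\ w-\delta\zeta\big),\qquad D(\Ac)=\{(w,\zeta)\in V\times V:\eta w+\zeta\in D(A)\}.
\]
It is similar to $\Ab$ with $G=\{0\}$, so Lemma \ref{spectrum} applies to it. Let $\Pi$ be its spectral projection for $\{\Re\lambda\ge-\omega\}$. This is a real operator of finite rank. Let $\Ac_+$ be the restriction of $\Ac$ to $H_+=\Pi H$, and put
\[
Bu=-\Ac_+\Pi(\Psi u,0)-\Pi(L\Psi u,0),\qquad u\in C_c^\infty(\Gamma_0).
\]

The operator $-\Ac$ is associated with the form
\[
\mathfrak a\big((w,\zeta),(\phi,\chi)\big)=(\nabla(\eta w+\zeta),\nabla\phi)+(Lw,\phi)-(\nabla(w-\delta\zeta),\nabla\chi)
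\]
on $V\times V$. On the real diagonal the mixed terms cancel, and the form is at least $\frac\eta2\|\nabla w\|^2+\delta\|\nabla\zeta\|^2-C\|w\|^2$. Hence the transpose of $-\Ac$ is associated with the transposed form, and its domain lies in $V\times V$.

Given a linear functional $\ell$ on $H_+$, write
\begin{equation}\label{ell}
\ell(\Pi(w,\zeta))=(w,\phi)+(\nabla\zeta,\nabla\chi).
\end{equation}
Since $\ell\Pi\Ac=\ell\Ac_+\Pi$ is bounded on $H$, the pair $(\phi,\chi)$ lies in the domain of the transpose. In particular $\phi,\chi\in V$.

\smallskip
\emph{The Hautus condition.} We claim that $\ell=0$ if $\ell\Ac_+=\lambda\ell$, $\Re\lambda\ge-\omega$, and $\ell B=0$ on $C_c^\infty(\Gamma_0)$. The first relation means that
\[
\mathfrak a\big((w,\zeta),(\phi,\chi)\big)+\lambda(w,\phi)+\lambda(\nabla\zeta,\nabla\chi)=0\qquad\text{for all }w,\zeta\in V .
\]
Taking $w=0$ gives $\phi=-(\lambda+\delta)\chi$. Taking $\zeta=0$ then gives
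\begin{equation}\label{adjoint}
\eta(\lambda+\omega_*)(\nabla w,\nabla\chi)+(\lambda+\delta)\big((L+\lambda)w,\chi\big)=0
\end{equation}
for all $w\in V$. Also $\ell(Bu)=(\lambda+\delta)((L+\lambda)\Psi u,\chi)$ and $(\nabla\Psi u,\nabla\chi)=0$. Therefore \eqref{adjoint} holds for every $w\in H^1$ whose trace on $\Gamma_1$ lies in $C_c^\infty(\Gamma_0)$.

Let $\Oc$ be a ball centered on $\Gamma_0$ with $\overline\Oc\cap\Gamma\subset\Gamma_0$, and put $\Omega'=\Omega\cup\Oc$. Extend $\chi$ and $\bar y$ by zero to $\Omega'$. Then $\chi\in H^1(\Omega')$. For $w\in C_c^\infty(\Omega')$ we may use \eqref{adjoint} and integrate the term $\partial(a\bar y^\kappa w)\chi$ by parts, since $w\chi=0$ on $\Gamma$. This gives
\[
\eta(\lambda+\omega_*)\Delta\chi=(\lambda+\delta)\big(-a\bar y^\kappa\partial\chi+(g'(\bar y)+\lambda)\chi\big)\quad\text{in }\Omega'.
\]
As $\lambda\neq-\omega_*$, we have $\chi\in H^2_\loc(\Omega')$ and $|\Delta\chi|\le C(|\chi|+|\nabla\chi|)$. On a connected open set, a solution of this inequality that vanishes on a nonempty open subset vanishes identically \cite[Section 17.2]{Ho}. Since $\chi=0$ in $\Oc\setminus\overline\Omega$, we get $\chi=\phi=0$. This proves the claim.

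\smallskip
\emph{The feedback.} The transpose of $\Ac_+$ has finitely many eigenspaces, each of finite dimension. So the claim remains true with $C_c^\infty(\Gamma_0)$ replaced by a suitable real finite-dimensional subspace $G_0$. By the Hautus test, the pair $(\Ac_+,B|_{G_0})$ is controllable. Pole placement gives a real map $K_+:H_+\to G_0$ such that the spectrum of $\Ac_++BK_+$ lies in $\{\Re\lambda<-\omega\}$. By \eqref{ell}, $K=K_+\Pi$ has the form \eqref{feedback}.

Let $\Xi=(w,\zeta)$ solve \eqref{eigen} with $\Re\lambda\ge-\omega$, and put $u=K\Xi$. Then $\Xi-(\Psi u,0)\in D(\Ac)$ and
\[
\lambda\Xi=\Ac\big(\Xi-(\Psi u,0)\big)-(L\Psi u,0).
\]
Applying $\Pi$ gives $\lambda\Pi\Xi=(\Ac_++BK_+)\Pi\Xi$. Hence $\Pi\Xi=0$ and $u=0$. It follows that $\Ac\Xi=\lambda\Xi$, so $\Xi=\Pi\Xi=0$.

\smallskip
(b) Repeat the argument with $H=L^2$, $\Ac=-\eta A-L$ and $Bu=-\Ac_+\Pi\Psi u-\Pi L\Psi u$. Identity \eqref{adjoint} becomes $\eta(\nabla w,\nabla\phi)+((L+\lambda)w,\phi)=0$, and unique continuation applies to $\phi$ for every $\lambda$.

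\smallskip
(c) Now $L$ is multiplication by $c=\beta\gamma$. The projection $\Pi$ in (b) is therefore the orthogonal projection onto the span of finitely many $\varphi_j$, and the feedback in (b) has the form \eqref{modal}. Take this feedback for the rate
\[
\omega'=\omega+\frac1\eta+\frac{|c-\omega_*|}{\eta(\omega_*-\omega)} .
\]
Let $(w,\zeta)$ solve \eqref{eigen} with $\Re\lambda\ge-\omega$. Then $Rw=\frac{\lambda+\delta}{\lambda+\omega_*}v$, so $w$ solves \eqref{eigen0} with $\lambda$ replaced by
\[
\lambda'=\frac{(\lambda+\delta)(\lambda+c)}{\lambda+\omega_*}-c=\lambda-\frac1\eta-\frac{c-\omega_*}{\eta(\lambda+\omega_*)} .
\]
Since $\Re\lambda'\ge-\omega'$, we get $w=0$. Then $Av=0$ and $\zeta=0$.
\end{proof}

\section{Stabilization of Nonlinear System}\label{s5}

We now state the main result. For a given steady state one takes $\bar y=y_\infty$. Allowing $\bar y\neq y_\infty$ shows that the same feedback and the same constants serve all nearby steady states.

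\begin{Theorem}\label{main}
Let $X$ be as in (I) or (II), let $\bar y\in Y$, and let $0<\omega<\delta+1/\eta$. Let $K$ be a feedback given by Theorem \ref{design}(a) or (c), and let $G\subset C_c^\infty(\Gamma_0)$ be a finite-dimensional space containing its profiles $\Phi_j$. There are $\rho,r,M>0$ with the following property. If $y_\infty$ is a steady state and the data are admissible, with
\[
\|y_\infty-\bar y\|_Y+\|w_0\|_X+\|\zeta_0\|_{V_\infty}\le\rho,
\]
then the closed loop \eqref{model}, \eqref{loop} has exactly one solution with $\|y-y_\infty\|_\W\le r$. For all $t\ge0$ it satisfies
\begin{equation}\label{decay}
\|y(t)-y_\infty\|_X+\|\zeta(t)\|_{V_\infty}\le Me^{-\omega t}\big(\|w_0\|_X+\|\zeta_0\|_{V_\infty}\big).
\end{equation}
Moreover, $y_t$ and $Av$ belong to $L^2_\omega(L^2)$.
\end{Theorem}

The next two results concern zero initial memory.

\begin{Corollary}\label{small}
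Let $h_0=0$ and $0<\omega<\delta+1/\eta$. There are a feedback of the form \eqref{modal} and constants $\rho,M>0$ with the following property. If $y_\infty\in H^2$ is a steady state, $w_0|_{\Gamma_1}$ lies in the span of the $\Phi_j$, and $\|y_\infty\|_{H^2}+\|w_0\|_X\le\rho$, then the closed loop has a solution with
\begin{equation}\label{decay0}
\|y(t)-y_\infty\|_X\le Me^{-\omega t}\big(\|w_0\|_X+\|\Delta y_\infty\|\big)\qquad\text{for all }t\ge0.
\end{equation}
If $\overline{\Gamma_1}\cap\Gamma_2=\emptyset$, then also $y-y_\infty\in L^2_\omega(H^2)$.
\end{Corollary}

\begin{Theorem}\label{short}
For every $R_0>0$ there are $\delta_0,\rho>0$, independent of $\delta$ and $f_s$, with the following property. Let $\delta\ge\delta_0$, $h_0=0$ and $0<\omega<\delta+1/\eta$, and let $y_\infty$ be a steady state with $\|y_\infty\|_{H^2}\le R_0$. Then there are feedbacks $K_1,K_2$ and constants $T,M>0$ such that, for every $w_0\in X\cap V$ with $\|w_0\|_X\le\rho$, using $K_1$ on $[0,T]$ and $K_2$ afterwards gives a solution that satisfies \eqref{decay0}.
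\end{Theorem}

In Theorem \ref{short}, the law \eqref{loop} is used with rate $1$ up to time $T$, and is restarted at time $T$ with rate $\omega$. All three proofs rest on an estimate for
\[
F(w)=Lw-N(y_\infty+w)+N(y_\infty),\qquad L=N'(\bar y).
\]

\begin{Lemma}\label{nonlinear}
There is a constant $C_1$, independent of $\delta$, such that
\[
\|F(w_1)-F(w_2)\|_\F\le C_1\big(\|y_\infty-\bar y\|_Y+\|w_1\|_\W+\|w_2\|_\W\big)\|w_1-w_2\|_\W
\]
whenever the three norms in parentheses are at most $1$.
\end{Lemma}

\begin{proof}
The linear part of $F$ is $(N'(\bar y)-N'(y_\infty))w$. Its norm in $\F$ is at most $C\|y_\infty-\bar y\|_Y\|w\|_\W$. The rest of $F$ is a finite sum of the terms
\[
w^j\partial w\quad(1\le j\le\kappa),\qquad w^j\partial y_\infty\quad(2\le j\le\kappa),\qquad w^j\quad(2\le j\le2\kappa+1),
\]
each multiplied by a polynomial in $y_\infty$. It suffices to show that each term comes from a bounded multilinear map on $\W$, of degree at least two, with values in $\F$.

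Split each term into a product of $i$ undifferentiated factors $w$, where $1\le i\le\kappa$, and a remainder. For the first two types take $i=j$. For the third take $i=\min\{j-1,\kappa\}$. The remainder is $\partial w$, or $\partial y_\infty$, or a product of at most $\kappa+1$ factors $w$. It is bounded in $L^\infty(0,\infty;L^2)$, because $X\subset H^1\cap L^{2\kappa+2}$. By interpolation $\W\subset L^{2i}_\omega(L^\infty)$, so the first product is bounded in $L^2_\omega(L^\infty)$. This gives the bound in $L^2_\omega(L^2)$. In case (II), the bound in $L^\infty_\omega(L^2)$ follows from $\W\subset L^\infty_\omega(H^1\cap L^\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $r\in(0,1]$ with $6C_0C_1r\le1$, and put $\rho=\min\{r,r/(2C_0)\}$. Write $D=\|w_0\|_X+\|\zeta_0\|_{V_\infty}$. For $\xi\in\W$ with $\|\xi\|_\W\le r$, let $\mathcal Q(\xi)$ be the component $w$ of the solution of \eqref{linear}, \eqref{loop} with $f=F(\xi)$. Since $F(0)=0$, Theorem \ref{regularity} and Lemma \ref{nonlinear} give
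\[
\|\mathcal Q(\xi)\|_\W\le C_0D+\tfrac12\|\xi\|_\W\le r,\qquad \|\mathcal Q(\xi_1)-\mathcal Q(\xi_2)\|_\W\le\tfrac12\|\xi_1-\xi_2\|_\W .
\]
So $\mathcal Q$ has exactly one fixed point $w$ in this ball. By \eqref{system}, the fixed points are the closed-loop solutions. We have $\|w\|_\W\le2C_0D$, and hence $\|F(w)\|_\F\le D$. Now \eqref{linest} gives the stated regularity, and \eqref{decay} for a.e.\ $t$. The estimate extends to every $t$, because $w$ and $\zeta$ are continuous in $H^1$ and the $L^\infty$ norm is lower semicontinuous on $H^1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{small}]
Apply Theorem \ref{main} with $\bar y=0$ and the feedback of Theorem \ref{design}(c), and use \eqref{zero}. By \eqref{zero} and \eqref{zeta}, $\zeta\in L^2_\omega(D(A))$. If $\overline{\Gamma_1}\cap\Gamma_2=\emptyset$, then $D(A)$ and $\Psi G$ are contained in $H^2$ by elliptic regularity, which gives the last assertion.
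\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
The closed ball of radius $R_0$ in $H^2$ is compact in $Y$. Fix $\bar y$ in this ball, and let $K_1$ be given by Theorem \ref{design}(b) with rate $1$. In this first stage the spaces $\W$ and $\F$ are taken with rate $1$, and we work in
\[
\W'=\{w\in\W:ARw\in L^2_1(L^2)\},\qquad \|w\|_{\W'}=\|w\|_\W+\|ARw\|_{L^2_1(L^2)}.
\]
System \eqref{system} is the instantaneous system with $f=F(w)-A\zeta$, where
\[
A\zeta(t)=\delta^{-1}e^{-\delta t}\Delta y_\infty+\int_0^te^{-\delta(t-s)}ARw(s)\,ds .
\]
For $\delta\ge2$, Young's inequality gives
\[
\|A\zeta\|_{L^2_1(L^2)}+\|A\zeta\|_{L^\infty_1(L^2)}\le\frac2\delta\|\Delta y_\infty\|+\frac2{\sqrt{\delta-1}}\|w\|_{\W'} .
\]
The same bound without the first term on the right holds for differences. By Remark \ref{instant} and Lemma \ref{nonlinear}, the contraction argument above applies in $\W'$ as soon as $\|y_\infty-\bar y\|_Y$, $\|w_0\|_X$ and $(1+R_0)/\delta$ are less than some $\rho(\bar y)>0$, which does not depend on $\delta$. It yields a solution with
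\begin{equation}\label{stage}
\|w(t)\|_X+\|A\zeta(t)\|\le Ce^{-t}\big(\|w_0\|_X+\delta^{-1}\|\Delta y_\infty\|\big).
\end{equation}
Finitely many of the balls $\{\|\cdot-\bar y\|_Y<\rho(\bar y)\}$ cover the compact set. They determine $\rho$ and $\delta_0$.

Now fix $\delta$, $y_\infty$ and $\omega$. Let $K_2$ be the feedback of Theorem \ref{main} for $\bar y=y_\infty$, with $G$ large enough to contain the profiles of $K_1$ as well. By \eqref{stage} and Lemma \ref{heat}(b), there is a time $T$, independent of $w_0$, at which $(w(T),\zeta(T))$ satisfies the hypotheses of that theorem. Combining \eqref{stage} on $[0,T]$ with \eqref{decay} on $[T,\infty)$ gives \eqref{decay0}.
\end{proof}

\begin{Remark}
By \eqref{zero}, Theorem \ref{main} also applies with $h_0=0$, for every $\delta$, to harmonic steady states of any size. An example is the threshold state $y_\infty\equiv\gamma^{1/\kappa}$ for $f_s=0$ and $0<\gamma<1$. Without control it is linearly unstable when $(\eta+1/\delta)\lambda_1<\beta\kappa\gamma(1-\gamma)$.
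\end{Remark}

\section{Obstructions to Stabilization}\label{s6}

In this section the control is arbitrary. It may act on all of $\Gamma_1$, and it need not be small, finite-dimensional or of feedback form.

\subsection{Rates above the threshold}

\begin{Theorem}\label{sharp}
Let $y_\infty$ be a steady state, $\Oc\Subset\Omega$ a ball, and $\omega>\delta+1/\eta$. Suppose that a solution $y$ of \eqref{model} is bounded on $\Oc\times(0,\infty)$ and that $\|y(t)-y_\infty\|_{L^2(\Oc)}=O(e^{-\omega t})$. Then:
\begin{itemize}
\item[(i)] $\Delta\zeta_0\in H^1_\loc(\Oc)$;
\item[(ii)] if $h_0=0$, then $w_0+\frac\eta\delta\Delta y_\infty\in H^{3/2}_\loc(\Oc)$;
\item[(iii)] if $y_\infty$ and $h_0$ are of class $C^\infty$ in $\Oc$, then so is $y_0$.
\end{itemize}
In particular, the data $(w_0,\zeta_0)\in V_\infty\times V_\infty$ for which some control gives a bounded solution converging in $L^2$ at a rate above $\delta+1/\eta$ form a meagre set. For $h_0=0$, the corresponding data $w_0$ form a meagre subset of $V_\infty$.
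\end{Theorem}

\begin{proof}
Fix $\nu\in(\omega_*,\omega)$. Let $\mathcal E^s$ be the space of functions $f$ such that
\[
\int_0^\infty e^{\nu t}\|\theta f(t)\|_{H^s(\R^d)}\,dt<\infty\qquad\text{for all }\theta\in C_c^\infty(\Oc).
\]
By hypothesis $w\in\mathcal E^0$. Put $S=N(y)-N(y_\infty)$ and $z=w-\eta\Delta\zeta$. In the sense of distributions in $\Omega$ we have $w_t=\eta\Delta w+\Delta\zeta-S$ and $\Delta\zeta_t=\Delta w-\delta\Delta\zeta$. Hence
\begin{equation}\label{identity}
z_t+\omega_*z=q:=\omega_*w-S,\qquad w_t-\eta\Delta w=\frac{w-z}\eta-S .
\end{equation}
We shall prove the following implication for $k\in\{2,\frac52,3,\dots\}$:
\begin{equation}\label{gain}
y_\infty\in H^k_\loc(\Oc)\ \text{ and }\ w_0\in H^{k-3/2}_\loc(\Oc)\quad\Longrightarrow\quad z(0)\in H^{k-1}_\loc(\Oc).
\end{equation}
Assume the left-hand side, and suppose that $w\in\mathcal E^s$ for some $s\in[0,k]$.

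\smallskip
\emph{Step 1: the nonlinear term.} Since $k>d/2$, the space $H^k(\R^d)$ is an algebra, and its elements are multipliers of $H^s(\R^d)$. Also $\|f^j\|_{H^s}\le C\|f\|_{L^\infty}^{j-1}\|f\|_{H^s}$ for $s\ge0$ and $j\ge1$; see \cite[Section 2.8]{BCD}. As $w$ is bounded, Taylor's formula shows that $\pi(y)-\pi(y_\infty)\in\mathcal E^s$ for every polynomial $\pi$. Now
\[
S=\frac a{\kappa+1}\,\partial\big(y^{\kappa+1}-y_\infty^{\kappa+1}\big)+g(y)-g(y_\infty),
\]
so $S$ and $q$ belong to $\mathcal E^{s-1}$.

\smallskip
\emph{Step 2: $z$ is determined by the future.} The first equation in \eqref{identity} gives
\[
z(t)=e^{-\omega_*t}z_\infty-\int_t^\infty e^{\omega_*(\tau-t)}q(\tau)\,d\tau
\]
for some distribution $z_\infty$ on $\Oc$. Take $\phi\in C_c^\infty(\Oc)$ and put $x(t)=\eta(\zeta(t),\Delta\phi)$. Since $\eta\Delta\zeta=w-z$, we have
\[
x(t)=-e^{-\omega_*t}\langle z_\infty,\phi\rangle+O(e^{-\nu t}).
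\]
On the other hand, $x'+\delta x=\eta(w,\Delta\phi)=O(e^{-\nu t})$, so $x(t)=c\,e^{-\delta t}+O(e^{-\nu t})$ for a constant $c$. Because $\delta<\omega_*<\nu$, both $c$ and $\langle z_\infty,\phi\rangle$ vanish. Thus $z_\infty=0$. Setting $t=0$ gives $z(0)\in H^{s-1}_\loc(\Oc)$. Since $\nu>\omega_*$, Fubini's theorem gives $z\in\mathcal E^{s-1}$.

\smallskip
\emph{Step 3: smoothing.} Suppose that $s\le k-\frac12$, so that $w_0\in H^{s-1}_\loc(\Oc)$. Let $\theta\in C_c^\infty(\Oc)$. By the second equation in \eqref{identity} and Steps 1 and 2,
\[
(\partial_t-\eta\Delta+\nu+1)(\theta w)\in L^1_\nu(H^{s-1}(\R^d)).
\]
The heat semigroup on $\R^d$ maps $H^{s-1}$ to $H^{s+1/2}$ with norm at most $C(1+t^{-3/4})$. Since $e^{-t}(1+t^{-3/4})$ is integrable, Duhamel's formula gives $w\in\mathcal E^{s+1/2}$. Starting from $s=0$ we reach $w\in\mathcal E^k$. Step 2 with $s=k$ then proves \eqref{gain}.

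\smallskip
\emph{Step 4: conclusion.} We always have $y_\infty\in H^2_\loc$ and $w_0\in H^1$, so \eqref{gain} with $k=2$ gives (i). If $h_0=0$, then $\Delta\zeta_0=-\delta^{-1}\Delta y_\infty$, and (i) implies $y_\infty\in H^3_\loc(\Oc)$. Now \eqref{gain} with $k=\frac52$ gives (ii). In the situation of (iii), $\Delta\zeta_0$ is smooth in $\Oc$, and each application of \eqref{gain} gains half a derivative for $w_0$.

For the last assertions, fix a ball $\Oc$ and a nonzero $\theta\in C_c^\infty(\Oc)$. For $j\in\mathbb N$, the conditions $\|\theta\Delta\zeta_0\|_{H^1}\le j$ and $\|\theta(w_0+\frac\eta\delta\Delta y_\infty)\|_{H^{3/2}}\le j$ each define a closed subset of $V_\infty$. These sets have empty interior, because multiplication by $\theta$ does not map $V_\infty$ into $H^{3/2}$, nor $\Delta V_\infty$ into $H^1$.
\end{proof}

\begin{Remark}
For $y_\infty=0$, \cite[Remark 5.4]{BAM} asserts all rates below $\omega_0$, and $\omega_0$ may exceed $\omega_*$. By Theorem \ref{sharp}(iii), no bounded solution with a non-smooth initial datum decays at a rate above $\omega_*$. The discrepancy comes from the substitution $w\mapsto e^{\omega t}w$. It changes the kernel to $e^{-(\delta-\omega)t}$, whereas the shifted systems in \cite{BAM} retain $e^{-\delta t}$.
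\end{Remark}

\subsection{Large steady states and zero memory}

\begin{Theorem}\label{counter}
Let $d=3$, $\kappa=2$ and $0<\gamma<1$, with $\Omega$, $a$ and $\beta$ arbitrary. For every sufficiently large $\eta$, and $\delta=1/\eta$, there are a nonempty open set $\Gamma_1\subset\Gamma$, a force $f_s\in C^\infty(\overline\Omega)$ and a steady state $y_\infty\in C^\infty(\overline\Omega)$ vanishing on $\Gamma_1$ with the following property. If $h_0=0$ and $\|y_0-y_\infty\|\le1/\eta$, then no solution of \eqref{model}, whatever its control, converges to $y_\infty$ in $L^2$.
\end{Theorem}

The idea is that the missing memory temporarily doubles the non-constant part of $y_\infty$. This pushes the mean of $y$ across a barrier, and a control on a small set $\Gamma_1$ cannot bring it back.

\begin{proof}
We write $\langle\cdot\rangle$ for the mean value over $\Omega$.

\smallskip
\emph{Step 1: the barrier.} Since $g'(0)>0>g'(\sqrt\gamma)$, there is $c$ with $g'(c)<0$ and $g''(c)<0$. Choose $p_1>c$ such that $g'<0$ and $2g''\le g''(c)$ on $[c,p_1]$. Let $\psi=\varepsilon\psi_1$, where $\psi_1\in C_c^\infty(\Omega)$ is nonzero and has mean zero. Uniformly for $(p,\alpha)\in[c,p_1]\times[1,2]$,
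\[
\mathcal G(p,\alpha):=\big\langle g(c+\psi)-g(p+\alpha\psi)\big\rangle=g(c)-g(p)+\tfrac12\langle\psi^2\rangle\big(g''(c)-\alpha^2g''(p)\big)+O(\varepsilon^3).
\]
We can therefore fix $\varepsilon>0$ so small that
\begin{equation}\label{barrier}
\mathcal G(p,2)>0\ \text{ for }p\in[c,p_1],\qquad \mathcal G(p_1,\alpha)>0\ \text{ for }\alpha\in[1,2].
\end{equation}

\smallskip
\emph{Step 2: the steady state.} Fix $x_0\in\Gamma$. A point of $\R^3$ has zero $W^{1,3}$-capacity. So there is a smooth $\theta:\R^3\to[0,1]$ that vanishes near $x_0$, equals $1$ for $|x-x_0|\ge1/\eta$, and satisfies $\|\nabla\theta\|_{L^3}\le1/\eta$.

Choose $\sigma\in C^\infty(\overline\Omega)$ that vanishes near $x_0$, equals $1$ near $\operatorname{supp}\theta$, and has zero normal derivative on $\Gamma$. For instance, let $1-\sigma$ be the product of a tangential and a normal cutoff in boundary normal coordinates. Let $\Gamma_1$ be an open neighborhood of $x_0$ in $\Gamma$ on which $\sigma=0$. Put $y_\infty=c\sigma+\psi$, and define $f_s$ by \eqref{steady}. Then $y_\infty=c+\psi$ near $\operatorname{supp}\theta$, and $\theta=y_\infty=0$ on $\Gamma_1$.

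Let $y$ be any solution with $h_0=0$ and $\|y_0-y_\infty\|\le1/\eta$. Set
\[
\alpha(t)=1+e^{-2t/\eta},\qquad W=y-\alpha\psi,\qquad Z=h-\eta(2-\alpha)\psi .
\]
Then $Z_t=W-Z/\eta$ and $Z(0)=0$. Since $\eta+1/\delta=2\eta$, every $\phi\in H^1$ that vanishes outside $\operatorname{supp}\theta$ satisfies
\begin{equation}\label{Weq}
(W_t,\phi)+(\nabla(\eta W+Z),\nabla\phi)+(N(y)-b,\phi)=0,\qquad b:=N(c+\psi)-\alpha'\psi .
\end{equation}
Below, $C$ does not depend on $\eta$, on $t$ or on the solution.

\smallskip
\emph{Step 3: bounds that do not depend on the control.} Let $\|\cdot\|_\theta$ and $(\cdot,\cdot)_\theta$ refer to $L^2(\Omega;\theta^3dx)$, and put $I=\int_\Omega\theta^3W^6$. Take $\phi=\theta^3W$ in \eqref{Weq}. By H\"older's inequality with exponents $3$, $6$ and $2$,
\[
\Big|\int_\Omega\theta^2W\,\nabla\theta\cdot\nabla(\eta W+Z)\Big|\le I^{1/6}\big(\|\nabla W\|_\theta+\eta^{-1}\|\nabla Z\|_\theta\big).
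\]
By Young's inequality, $(N(y)-b)W\ge\frac34\beta W^6-C(1+|\nabla W|^2)$ pointwise. For large $\eta$ we obtain
\begin{equation}\label{energy}
\frac12\frac d{dt}\|W\|_\theta^2+\frac\eta2\|\nabla W\|_\theta^2+\frac\beta2I+(\nabla Z,\nabla W)_\theta\le C+\eta^{-2}\|\nabla Z\|_\theta^2 .
\end{equation}
We use this inequality twice, together with $\|W\|_\theta^2\le\beta I+C$. First,
\[
(\nabla Z,\nabla W)_\theta=\frac12\frac d{dt}\|\nabla Z\|_\theta^2+\eta^{-1}\|\nabla Z\|_\theta^2 .
\]
So $E=\|W\|_\theta^2+\|\nabla Z\|_\theta^2$ satisfies $E'+E/\eta\le C$ and $E(0)\le C$, whence $\|\nabla Z\|_\theta^2\le C\eta$. Second, this bound gives $|(\nabla Z,\nabla W)_\theta|\le\frac\eta4\|\nabla W\|_\theta^2+C$. Inserting it in \eqref{energy}, we find for all $t\ge0$
\begin{equation}\label{uniform}
\|W(t)\|_\theta^2+\eta^{-1}\|\nabla Z(t)\|_\theta^2+\int_t^{t+1}\big(\eta\|\nabla W\|_\theta^2+I\big)\,ds\le C .
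\end{equation}

\smallskip
\emph{Step 4: the limit equation.} Put $p_\eta=\langle\theta^3W\rangle$. Consider any sequence $\eta\to\infty$, any corresponding solutions, and any times $t_\eta\ge0$. We claim that, along a subsequence, $\alpha(t_\eta)$ tends to some $\bar\alpha\in[1,2]$ and $p_\eta(t_\eta+\cdot)$ converges locally uniformly on $[0,\infty)$ to a solution of
\begin{equation}\label{ode}
p'=\mathcal G(p,\bar\alpha).
\end{equation}
Shift time by $t_\eta$ and work on a fixed interval $(0,T)$. Since $|\alpha'|\le2/\eta$, we may assume that $\alpha$ tends uniformly to a constant $\bar\alpha$. Taking $\phi=\theta^3$ in \eqref{Weq} gives
\[
p_\eta'=-\big\langle3\theta^2\nabla\theta\cdot\nabla(\eta W+Z)\big\rangle-\big\langle a\theta^3y^2\partial W\big\rangle+\big\langle\theta^3\big(b-a\alpha y^2\partial\psi-g(y)\big)\big\rangle .
\]
The first two terms are bounded by $C(1+I)^{1/3}\|\nabla W\|_\theta+C\eta^{-1/2}$. By \eqref{uniform}, they tend to zero in $L^{6/5}(0,T)$. The third term is bounded by $C(1+I)^{5/6}$. Hence $p_\eta$ is bounded in $W^{1,6/5}(0,T)$, and a subsequence converges uniformly to a function $p$.

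Let $\Omega'\Subset\Omega$ be smooth and connected, with $|\Omega'|\ge|\Omega|/2$. For large $\eta$ we have $\theta=1$ on $\Omega'$. By \eqref{uniform} and Poincar\'e's inequality, the difference between $W$ and its mean over $\Omega'$ tends to zero in $L^2(\Omega'\times(0,T))$. That mean differs from $p_\eta$ by at most $C|\Omega\setminus\Omega'|^{1/2}$. Letting $\Omega'$ exhaust $\Omega$, we see that $W\to p$ in measure on $\Omega\times(0,T)$.

For $j\le5$ the functions $\theta^3W^j$ are bounded in $L^{6/5}(\Omega\times(0,T))$, so they converge to $p^j$ in $L^1$. Therefore $p'=\langle N(c+\psi)-N(p+\bar\alpha\psi)\rangle$. The convective terms have mean zero because $\psi$ has compact support. This proves \eqref{ode}, and a diagonal argument in $T$ gives the claim.

\smallskip
\emph{Step 5: conclusion.} Suppose that, along a sequence $\eta\to\infty$, there are solutions with $y(t)\to y_\infty$ in $L^2$. Then $p_\eta(t)\to c\langle\theta^3\rangle$ as $t\to\infty$, and this limit is less than $p_1$ for large $\eta$.

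Apply Step 4 with $t_\eta=0$. Here $\bar\alpha=2$ and $p(0)=\langle c-\psi\rangle=c$. By \eqref{barrier}, $p$ exceeds $p_1$ at some time, and so does $p_\eta$ for large $\eta$ in the subsequence. Hence there is a last time $t_\eta$ at which $p_\eta=p_1$, and $p_\eta<p_1$ afterwards.

Apply Step 4 with these times. The limit satisfies $p(0)=p_1$ and $p\le p_1$ on $[0,\infty)$. But $p'(0)=\mathcal G(p_1,\bar\alpha)>0$ by \eqref{barrier}, which is a contradiction.
\end{proof}

\section{Comments and Conclusion}

By Theorems \ref{main} and \ref{sharp}, $\delta+1/\eta$ is the supremum of the rates of local boundary stabilization in the class of bounded solutions. This value does not depend on the steady state, the nonlinearity, the domain or the control region. The steady state of Theorem \ref{counter} is stabilized by Theorem \ref{main} when the memory starts near equilibrium. The obstruction in that example therefore comes from the initial memory alone.

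Several questions remain. We do not decide whether the endpoint rate $\delta+1/\eta$ is attained, and Theorem \ref{sharp} does not cover solutions that are unbounded on every interior ball. The radius $\rho$ is not explicit, and it may shrink as $\omega$ approaches $\omega_*$. Finally, Theorems \ref{short} and \ref{counter} show that both behaviors occur for large steady states with zero memory, but they do not characterize the states that can be stabilized for a given $\delta$.

\end{document}
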